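# Optimal neighborhoods for stability with second variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $d\ge3$ and $\gamma<0$. Let $P$ be the perimeter, and let $F$ be the Dirichlet energy or the first Dirichlet eigenvalue. Dambrine and Lamboley proved that a smooth, critical, strictly stable shape for $P+\gamma F$ is a local minimum among normal graphs that are small in $W^{2,p}$, $p>d$. For $C^\infty$ shapes with connected boundary, we determine how far this neighborhood can be enlarged. Local minimality among normal graphs holds in $W^{s,p}$ if and only if $s-\frac{d-1}{p}\ge\frac12$. In the limiting space $C^{0,1/2}$ there is an exact threshold $M_*$: uniformly small graphs with Hölder seminorm at most $M$ cannot lower the functional if $M<M_*$, and can if $M>M_*$. The threshold is infinite for $d=3$. For $d\ge4$ it is finite, and is determined by the best constant in an inequality between capacity and total variation. For deformations by vector fields in $W^{2,p}(\mathbb R^d)$, by contrast, the condition $p>d$ cannot be relaxed.

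*MSC:* 49Q10, 49K20.

## 1. Introduction

### 1.1. Motivation and literature

A shape with vanishing first derivative and positive second derivative is expected to be a local minimum. We ask for which neighborhoods this is true, for the functionals
$$J(\Omega)=P(\Omega)+\gamma F(\Omega)+\int_\Omega\psi,\qquad \gamma<0,\quad \psi\in C^\infty(\mathbb R^d),\quad d\ge 3.$$
Here $P$ is the De Giorgi perimeter, and $F$ is one of
$$E(\Omega)=\min_{u\in H^1_0(\Omega)}\int_\Omega\Big(\tfrac12|\nabla u|^2-u\Big),\qquad \lambda_1(\Omega)=\min_{u\in H_0^1(\Omega)\setminus\{0\}}\frac{\int_\Omega|\nabla u|^2}{\int_\Omega u^2}.$$

**Positive results.** The method of second variation goes back to Fuglede [9] for the perimeter. Dambrine and Lamboley [6] gave it a general form. For $P+\gamma F$ they obtained local minimality in $W^{2,p}$, $p>d$.

For the ball and $F=\lambda_1$, Prunier [16] reached $C^{1,\alpha}$ perturbations and convex perturbations, in the whole range of linear stability found by Nitsch [14]. He also treated Lipschitz perturbations for small $|\gamma|$, and conjectured that the whole range is valid for them. In the plane, the Payne–Weinberger inequality [15] covers simply connected sets for small $|\gamma|$.

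**Negative results.** A small hole destroys local minimality in $L^1$ [6, Proposition 6.1]. When $d\ge3$, simple connectedness does not restore it (see the discussion in [16, Section 1.2]). For the related model of charged drops, Muratov and Novaga [13] showed that slender protrusions make the ball unstable. Our counterexamples use their mechanism.

For $d\ge3$, these results leave a gap between Lipschitz neighborhoods and very weak ones. We locate the transition.

### 1.2. Neighborhoods of shapes

Throughout, $\Omega^*$ is a bounded domain whose boundary $\Sigma$ is connected and of class $C^\infty$. We write $\nu$ for its outer normal and $n=d-1$. Let $u$ be the state function of $\Omega^*$: the torsion function, or the positive $L^2$-normalized first eigenfunction. Set
$$c_E=\tfrac12,\qquad c_{\lambda_1}=1,\qquad m=c_F\max_\Sigma|\nabla u|^2 .$$

As in [6], there are two ways to describe nearby shapes.

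- **Normal graphs.** For $h$ continuous and uniformly small, $\Omega_h$ is the domain bounded by $\{x+h(x)\nu(x):x\in\Sigma\}$.
- **Diffeomorphisms.** For a vector field $\theta$ on $\mathbb R^d$, one considers $(\mathrm{Id}+\theta)(\Omega^*)$.

With $\operatorname{dist}$ the geodesic distance on $\Sigma$, put
$$[h]=\sup_{x\ne y}\frac{|h(x)-h(y)|}{\operatorname{dist}(x,y)^{1/2}}.$$
We use the same notation on $\mathbb R^n$. For $h\in BV(\Sigma)$, with $Dh=\nabla h\,dx+D^sh$, define the area excess by
$$\mu_h=\Psi(|\nabla h|)\,dx+|D^sh|,\qquad \mathcal A(h)=\mu_h(\Sigma),\qquad \Psi(t)=\sqrt{1+t^2}-1 .$$
If $h\notin BV$, then $P(\Omega_h)=\infty$ and we set $\mathcal A(h)=\infty$.

Let $\ell_1,\ell_2$ denote the first and second derivatives at $\Omega^*$ along normal graphs.

**Assumption (S).** One of the following holds (see [6, Theorem 1.1 and Definition 3.1]).

- **(a)** $\ell_1[J]=0$, and $\ell_2[J]>0$ on $H^1(\Sigma)\setminus\{0\}$.
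- **(b)** $\psi=0$, and for some $p_0\in\mathbb R$ we have $\ell_1[J-p_0\mathrm{Vol}]=0$ and $\ell_2[J-p_0\mathrm{Vol}](\varphi,\varphi)>0$ for all nonzero $\varphi\in H^1(\Sigma)$ with $\int_\Sigma\varphi=0$ and $\int_\Sigma\varphi\,x=0$.

In case (a) every shape is *admissible*. In case (b) the admissible shapes are those of volume $|\Omega^*|$.

Every $\Omega^*$ satisfies (a) for some $\psi$: choose $\psi|_\Sigma$ to cancel $\ell_1$, and take $\partial_\nu\psi$ large.

### 1.3. Main results

**1. The exact threshold in $C^{0,1/2}$.** For a compact subset $S$ of an open set $U\subset\mathbb R^n$, let $\operatorname{cap}(S;U)$ be the infimum of $\int|\nabla\zeta|^2$ over Lipschitz functions $\zeta$ with compact support in $U$ and $\zeta\ge1$ on $S$. For a continuous $b\ge0$ with compact support in $U$, set
$$I(b;U)=\int_0^\infty t^2\operatorname{cap}(\{b\ge t\};U)\,dt,\qquad I(b)=I(b;\mathbb R^n).$$
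Let $\kappa_d$ be the best constant in
$$I(b)\le\kappa_d\,[b]^2\,|Db|(\mathbb R^{d-1}),\tag{1.1}$$
among compactly supported $b\ge0$ in $BV\cap C^{0,1/2}$. We show in Section 2 that
$$\kappa_3=0,\qquad \frac{d-3}{2(d-2)}\le\kappa_d\le3\sqrt d\quad\text{for }d\ge4.\tag{1.2}$$
Define
$$M_*=\big(|\gamma|\,m\,\kappa_d\big)^{-1/2}\in(0,\infty].$$

**Theorem 1.1.**

**(i)** *Assume (S), and let $0<M<M_*$. There are $\eta,c,C>0$ such that every admissible $\Omega_h$ with $[h]\le M$ and $\|h\|_\infty\le\eta$ satisfies*
$$J(\Omega_h)\ge J(\Omega^*)+c\Big(\mathcal A(h-h_\tau)+\|h-h_\tau\|_{L^2(\Sigma)}^2\Big).$$
*In case (a), $h_\tau=0$. In case (b), $h_\tau$ is defined by $\Omega_{h_\tau}=\Omega^*+\tau$, for some $\tau\in\mathbb R^d$ with $|\tau|\le C\|h\|_\infty$.*

**(ii)** *Let $d\ge4$ and $M>M_*$. Whether or not (S) holds, there are $h_j\in C^\infty(\Sigma)$ with*
$$[h_j]\le M,\qquad\|h_j\|_\infty\to0,\qquad|\Omega_{h_j}|=|\Omega^*|,\qquad J(\Omega_{h_j})<J(\Omega^*).$$

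The threshold depends on $\Omega^*$ only through $m$. In particular, a more coercive Hessian does not increase it.

**2. The Sobolev scale.**

**Theorem 1.2.** *Assume (S), and let $s>0$ and $1\le p\le\infty$.*

**(i)** *If $s-\frac{d-1}p\ge\frac12$, then $J(\Omega_h)\ge J(\Omega^*)$ for all admissible $\Omega_h$ with $\|h\|_{W^{s,p}(\Sigma)}$ small enough.*

**(ii)** *If $s-\frac{d-1}p<\frac12$, there are $h_j\in C^\infty(\Sigma)$, tending to $0$ uniformly and in $W^{s,p}(\Sigma)$, with $|\Omega_{h_j}|=|\Omega^*|$ and $J(\Omega_{h_j})<J(\Omega^*)$.*

The exact conditions in the usual spaces are therefore:

| Space on $\Sigma$ | $C^{0,\alpha}$ | $W^{1,p}$ | $W^{2,p}$ | $H^s$ |
|---|---|---|---|---|
| Condition | $\alpha\ge\frac12$ | $p\ge2(d-1)$ | $p\ge\frac23(d-1)$ | $s\ge\frac d2$ |

**3. Diffeomorphisms.** In $C^1$ neighborhoods, the two descriptions of Section 1.2 give the same shapes. In weaker topologies they lead to different thresholds.

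**Theorem 1.3.** *Assume (S).*

**(i)** *If $p>d$, then $J((\mathrm{Id}+\theta)(\Omega^*))\ge J(\Omega^*)$ whenever this shape is admissible and $\|\theta\|_{W^{2,p}(\mathbb R^d)}$ is small enough.*

**(ii)** *If $1\le p\le d$ and $\varepsilon>0$, there is $\theta\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ such that $\mathrm{Id}+\theta$ is a diffeomorphism and*
$$\|\theta\|_{W^{2,p}}\le\varepsilon,\qquad\operatorname{Lip}\theta\le1+\varepsilon,$$
$$|(\mathrm{Id}+\theta)(\Omega^*)|=|\Omega^*|,\qquad J((\mathrm{Id}+\theta)(\Omega^*))<J(\Omega^*).$$

**About the proofs.**

- For $d\ge4$, an inward needle of height $H$ and radius $\rho\ll H$ raises $P$ by about $H\rho^{d-2}$ and $F$ by about $H^3\rho^{d-3}$. These balance when $H\sim\rho^{1/2}$, which explains the exponent.
- The improved Taylor condition (IT) of [6] fails at this regularity (Remark 5.2). We replace it by a one-sided expansion of $F$, Proposition 4.1. Its remainder is not negligible, but is bounded by the area excess with an optimal constant.
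- The main difficulty is that a graph may carry needles of many sizes on a rough base. Section 3 reduces this situation to (1.1), with an arbitrarily small loss in the constant.

Inequality (1.1) is in the spirit of Maz'ya's capacitary inequalities [12]. A different use of $BV$ functions in a Fuglede-type argument appears in Figalli and Zhang [8].

### 1.4. Application to the ball

**Corollary 1.4.** *Let $B$ be the unit ball of $\mathbb R^d$, $d\ge3$, and let $M>0$. Let $R_F(M)$ be the limit, as $\eta\to0$, of the supremum of*
$$\frac{F(B_h)-F(B)}{P(B_h)-P(B)}$$
*over all $h$ with $[h]\le M$, $\|h\|_\infty\le\eta$, $|B_h|=|B|$ and $P(B)<P(B_h)<\infty$. Then*
$$R_E(M)=\frac1{2d^2}\max\Big\{\frac2{d+1},\ \kappa_dM^2\Big\},$$
$$R_{\lambda_1}(M)=\frac{2\lambda_1(B)}{P(B)}\max\Big\{\frac{2(\lambda_1(B)-d)}{d(d+1)},\ \kappa_dM^2\Big\}.$$

Since $[h]^2\le2\|h\|_\infty\operatorname{Lip}h$, this contains the statement for Lipschitz graphs conjectured in [16].

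Section 2 studies $\kappa_d$. Section 3 constructs a boundary corrector. Section 4 proves the positive statements, and Section 5 proves the negative ones and the corollary. We do not determine the value of $\kappa_d$ for $d\ge4$, or what happens at $M=M_*$.

## 2. On the capacitary inequality

**Lemma 2.1.** *The bounds (1.2) hold. The best constant in (1.1) is unchanged if $b$ is required to be smooth.*

**Proof.** Compact subsets of $\mathbb R^2$ have zero capacity relative to $\mathbb R^2$, so $\kappa_3=0$. Let $n\ge3$. Both sides of (1.1) are homogeneous of degree three in $b$, so we may take $[b]=1$.

*Upper bound.* Let $\omega_n$ be the volume of the unit ball of $\mathbb R^n$. Fix $t>0$, and put $S=\{b>t/3\}$ and $\rho=4t^2/9$. Let $\zeta(y)$ be the mean of $\mathbf 1_S$ over $B(y,\rho)$. Then $\zeta=1$ on $\{b\ge t\}$, and
$$\|\nabla\zeta\|_\infty\le\frac{\omega_{n-1}}{\omega_n\rho},\qquad\int|\nabla\zeta|\le\operatorname{Per}(S).$$
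Hence
$$t^2\operatorname{cap}(\{b\ge t\};\mathbb R^n)\le\frac{9\,\omega_{n-1}}{4\,\omega_n}\operatorname{Per}(\{b>t/3\}).$$
The coarea formula gives $\kappa_d\le\frac{27}4\frac{\omega_{n-1}}{\omega_n}\le\frac{27}{4}\sqrt{d/2\pi}\le3\sqrt d$.

*Lower bound.* The function $b(y)=(1-|y|)_+^{1/2}$ has $[b]=1$, and $\{b\ge t\}$ is a ball of radius $1-t^2$. An integration by parts gives
$$\kappa_d\ge\frac{(n-2)\int_0^1t^2(1-t^2)^{n-2}dt}{\int_0^1(1-t^2)^{n-1}dt}=\frac{n-2}{2(n-1)}.$$

*Smooth functions.* Mollification at scale $a$ increases neither $[b]$ nor $|Db|(\mathbb R^n)$. The mollified function $b_a$ satisfies $b_a\ge b-\sqrt a$. Therefore
$$I(b_a)\ge\int_0^\infty(t-\sqrt a)_+^2\operatorname{cap}(\{b\ge t\};\mathbb R^n)\,dt,$$
and the right side tends to $I(b)$ as $a\to0$. ∎

**Lemma 2.2.** *For every $\sigma>0$ there is $\Lambda>1$ such that every $b$ as in (1.1) with support in $\overline{B_r}$ satisfies*
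$$I(b;B_{\Lambda r})\le(\kappa_d+\sigma)[b]^2|Db|(\mathbb R^n).$$

**Proof.** Let $n\ge3$. The equilibrium potential $U$ of a compact set $S\subset\overline{B_r}$ is at most $(r/|y|)^{n-2}$. Testing with $(U-a)_+/(1-a)$, where $a=\Lambda^{2-n}$, gives
$$\operatorname{cap}(S;B_{\Lambda r})\le(1-a)^{-2}\operatorname{cap}(S;\mathbb R^n).$$

Let $n=2$ and $H=\max b>0$. Then $I(b;B_{\Lambda r})\le2\pi H^3/(3\log\Lambda)$. Also $b\ge H/2$ on a disc of radius $H^2/(4[b]^2)$. The Sobolev inequality thus gives
$$H^3\le C[b]^2\|b\|_{L^2}\le C[b]^2|Db|(\mathbb R^2).$$
In both cases it suffices to take $\Lambda$ large. ∎

## 3. A corrector for rough graphs

We give $\Sigma\times\mathbb R$ the product metric, and write $\|\cdot\|$ for the norm of $L^2(\Sigma)$. Let $\mathcal K(M,\eta)$ be the set of functions $k$ on $\Sigma$ such that
$$\|k\|_\infty\le\eta,\qquad\mathcal A(k)\le\eta,\qquad|k(x)-k(y)|\le M\operatorname{dist}(x,y)^{1/2}+\operatorname{dist}(x,y).$$

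**Proposition 3.1.** *Let $M,\varepsilon>0$. There are $\delta\in(0,\varepsilon)$, $\eta\in(0,\delta/4)$ and $C>0$ with the following property. For every $k\in\mathcal K(M,\eta)$ there is a Lipschitz function $W$ on $\Sigma\times[-\delta,\infty)$, with $|W|\le\delta$, such that*
$$W(x,s)=s\ \text{ for }s\le k(x),\qquad W(x,s)=0\ \text{ for }s\ge\delta,$$
$$\int_{\{s>k(x)\}}|\nabla W|^2\le(\kappa_dM^2+\varepsilon)\,\mathcal A(k)+C\|k\|^2 .$$

We use the elementary inequalities
$$t\le1+\Psi(t),\qquad\min(t,t^2)\le3\Psi(t),\qquad\Psi(t+t')\le2\Psi(t)+2\Psi(t').$$
For standard facts on $BV$ functions we refer to [2]. In particular, the coarea formula shows that $|Db|$ gives no mass to any level set of a continuous $b\in BV$.

### 3.1. Lipschitz truncation

The next lemma is the classical maximal function truncation; see [1] and [7, Section 6.6].

**Lemma 3.2.** *There are $L,\eta_0>0$, depending only on $\Sigma$, such that for every $k\in\mathcal K(M,\eta_0)$ there is an $L$-Lipschitz function $k_0$ with*
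$$\|k_0\|_\infty\le\|k\|_\infty,\qquad|\{k\ne k_0\}|+\int_\Sigma|\nabla k_0|^2\le L\,\mathcal A(k).$$

**Proof.** Let $G$ be the set of $x$ such that $\mu_k(B(x,r))\le|B(x,r)|$ for all $r>0$. The weak maximal inequality gives $|\Sigma\setminus G|\le C\mathcal A(k)$, so $G\neq\emptyset$ for small $\eta_0$.

For $x\in G$ we have $|Dk|(B(x,r))\le2|B(x,r)|$. By the Poincaré inequality on dyadic balls and the continuity of $k$, the mean of $k$ over $B(x,r)$ differs from $k(x)$ by at most $Cr$. Hence $k|_G$ is $C$-Lipschitz. Extend it to $\Sigma$ with the same constant, and truncate at $\pm\|k\|_\infty$ to obtain $k_0$.

Almost everywhere on $G$ we have $\nabla k_0=\nabla k$ and $\Psi(|\nabla k|)\le1$. Since $t^2=\Psi(t)(\Psi(t)+2)$, it follows that $|\nabla k_0|^2\le3\Psi(|\nabla k|)$ there. On $\Sigma\setminus G$ we use $|\nabla k_0|\le C$. ∎

Put $b=(k-k_0)_+$. For $k\in\mathcal K(M,\eta)$ we have $0\le b\le2\eta$, and
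$$|Db|\le\mu_k+(1+L)\mathbf 1_{\{b>0\}}dx,\qquad|Db|(\Sigma)+|\{b>0\}|\le C\mathcal A(k).\tag{3.1}$$

### 3.2. Covering the needles

For $K\ge1$ and a Lipschitz function $w\ge0$ on $\Sigma\times\mathbb R$, define
$$\mathcal C(w)=\int|\nabla_xw|^2+K\int|\partial_sw|^2+K|\{w>0\}| .$$
This cost satisfies $\mathcal C(\max(w,w'))\le\mathcal C(w)+\mathcal C(w')$.

**Lemma 3.3.** *Let $M,\varepsilon,\delta>0$ and $K\ge1$, and let $\eta$ be small enough. For every $k\in\mathcal K(M,\eta)$ and $a\in(0,\eta]$ there is a Lipschitz function $w\ge0$, supported in $\Sigma\times[0,\delta/2]$, such that*
$$w(x,s)\ge s\ \text{ whenever }a\le s\le b(x),\qquad\mathcal C(w)\le(\kappa_dM^2+\varepsilon)\mathcal A(k).$$

**Proof.** Fix an integer $N\ge4$ and put $\sigma=1/N$. Constants $C$ depend only on $\Sigma$ and $M$. The symbol $o(1)$ denotes a quantity that tends to $0$ with $\eta$, for fixed $\sigma$ and $K$, uniformly in $k$, in $a$ and in all indices.

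**Step 1: layers.** The sets $\{\sigma^{i+1}<b\le\sigma^i\}$, $i\in\mathbb Z$, are disjoint. Choose a residue class modulo $N$ such that their union over $i$ in this class has $\mu_k$-measure at most $\sigma\mathcal A(k)$.

Consider the numbers $T=\sigma^i$ with $i$ in this class, and put $T_-=\sigma^NT$. Keep only the finitely many $T$ for which $[T_-,T]$ meets $[a,2\eta]$. These intervals cover $[a,2\eta]$. Moreover $T\le2\sigma^{-N}\eta$, so $\sum_TT^{1/4}=o(1)$. Define
$$\beta_T=(\min(b,T)-\sigma T_-)_+,\qquad\tilde\beta_T=(\min(b,T)-\sigma^2T_-)_+,$$
and let $\mu^T$ be the restriction of $\mu_k$ to $\{\sigma T_-<b<T\}$. By the choice of the residue class, the coarea formula and (3.1),
$$\sum_T\mu^T(\Sigma)\le(1+\sigma)\mathcal A(k),\qquad\sum_T|D\tilde\beta_T|(\Sigma)\le C\mathcal A(k),\tag{3.2}$$
$$|D\beta_T|\le\mu^T+(1+L)\mathbf 1_{\{\beta_T>0\}}dx.\tag{3.3}$$

For each $T$ we shall construct $w_T$, supported in $\Sigma\times[0,2T]$, such that $w_T(x,s)\ge s$ for $T_-\le s\le\min(b(x),T)$ and
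$$\mathcal C(w_T)\le(\kappa_dM^2+C\sigma+o(1))\,\mu^T(\Sigma)+o(1)|D\tilde\beta_T|(\Sigma)+CT^{1/4}|\{b>0\}|.\tag{3.4}$$
By (3.1) and (3.2), the function $w=\max_Tw_T$ then proves the lemma, if we choose first $N$ large and then $\eta$ small. From now on $T$ is fixed, and we write $\beta,\tilde\beta$ for $\beta_T,\tilde\beta_T$.

**Step 2: cells.** Put $r=T^{5/4}$, so that $T^2\ll r\ll T_-$. Let $(x_i)$ be a maximal $r$-separated family in $\Sigma$. The balls $B_i=B(x_i,3r)$ have bounded overlap.

We use a partition with a random radius, a standard device in metric geometry (see for instance [4]). For $R\in[r,2r]$, the sets
$$Q_i=B(x_i,R)\setminus\bigcup_{i'<i}B(x_{i'},R)$$
partition $\Sigma$. Discard the empty ones, and put
$$\chi_i=\Big(1-\frac{\operatorname{dist}(\cdot,Q_i)}{\sigma r}\Big)_+ .$$
Each $\chi_i$ has compact support in $B_i$, and $\sum_i\chi_i\le C$.

Moreover $\sum_i\chi_i(x)=1$, unless $|\operatorname{dist}(x,x_i)-R|\le\sigma r$ for some $i$. For fixed $x$, this exception concerns a set of radii $R$ of length at most $C\sigma r$. By Fubini's theorem we can therefore fix $R$ so that
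$$\sum_i\int\chi_i\,d\mu^T\le(1+C\sigma)\mu^T(\Sigma).\tag{3.5}$$
Call the index $i$ *crowded* if $|B_i\cap\{b>0\}|\ge T^{1/4}|B_i|$, and *sparse* otherwise.

**Step 3: crowded cells.** Let $\zeta$ be a $1/r$-Lipschitz cutoff, equal to $1$ on $B(x_i,2r)$ and to $0$ outside $B_i$. Put
$$w_i(x,s)=\zeta(x)\min(s,2T-s)_+.$$
Then $w_i=s$ on $Q_i\times[0,T]$. For small $\eta$,
$$\mathcal C(w_i)\le C\big(T^3r^{-2}+KT\big)|B_i|\le CT^{1/2}|B_i|\le CT^{1/4}|B_i\cap\{b>0\}|.\tag{3.6}$$

**Step 4: localization in sparse cells.** Let $i$ be sparse. Then $\tilde\beta$ vanishes on more than half of $B_i$. The Hölder and Sobolev–Poincaré inequalities give
$$\int_{B_i}\tilde\beta\le|B_i\cap\{b>0\}|^{1/n}\|\tilde\beta\|_{L^{n/(n-1)}(B_i)}\le CT^{1/(4n)}\,r\,|D\tilde\beta|(B_i).$$
We have $\beta\le\tilde\beta$, and $\tilde\beta\ge\sigma T_-/2$ on $\{\beta>0\}$. Since $r/T_-=o(1)$, it follows that
$$\frac1{\sigma r}\int_{B_i}\beta+|B_i\cap\{\beta>0\}|\le o(1)|D\tilde\beta|(B_i).$$
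By (3.3), the function $f_i=\chi_i\beta$ therefore satisfies
$$|Df_i|(\Sigma)\le\int\chi_i\,d\mu^T+o(1)|D\tilde\beta|(B_i).\tag{3.7}$$
For $x,y\in B_i$ at distance $\rho$,
$$|f_i(x)-f_i(y)|\le M\rho^{1/2}+(1+L)\rho+T\Big(\frac{\rho}{\sigma r}\Big)^{1/2}\le(M+o(1))\rho^{1/2}.$$

Take $\Lambda=\Lambda(\sigma)$ from Lemma 2.2, and put $r'=3\Lambda r$. Normal coordinates on $B(x_i,r')$ are $(1+o(1))$-bi-Lipschitz. Reading $f_i$ in these coordinates, we obtain
$$I(f_i;B_{r'})\le(\kappa_dM^2+C\sigma+o(1))\,|Df_i|(\Sigma).\tag{3.8}$$

**Step 5: test functions in sparse cells.** If $f_i=0$, then $b\le\sigma T_-$ on $Q_i$, and we take $w_i=0$. Otherwise put $s_l=(1+\sigma)^lT_-$. For the integers $l\ge0$ with $s_l\le T$, let
$$S_l=\{f_i\ge(1-\sigma)s_l\}.$$
For $t\in[(1-\sigma)s_{l-1},(1-\sigma)s_l]$, the set $\{f_i\ge t\}$ contains $S_l$. Hence
$$\sum_l\sigma s_l^3\operatorname{cap}(S_l;B_{r'})\le(1+C\sigma)I(f_i;B_{r'}).$$
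Choose nearly optimal test functions $0\le\zeta_l^0\le1$ for these capacities. By (3.8), we can arrange that their energies $e_l=\int|\nabla\zeta^0_l|^2$ satisfy
$$\sum_l\sigma s_l^3e_l\le(\kappa_dM^2+C\sigma+o(1))|Df_i|(\Sigma).\tag{3.9}$$
The function $\zeta_l=(\zeta_l^0-\sigma)_+/(1-\sigma)$ equals $1$ on $S_l$, and its energy is at most $(1+C\sigma)e_l$. The Poincaré inequality in $H^1_0(B_{r'})$ gives
$$|\{\zeta_l>0\}|\le C\sigma^{-2}r'^2e_l .$$

Let $p_l(s)$ be the trapezoidal function that equals $s_{l+1}$ on $[s_l,s_{l+1}]$ and vanishes at distance at least $\sigma^2s_l$ from this interval. Then $\int p_l^2\le(1+C\sigma)\sigma s_l^3$ and $|p_l'|\le2\sigma^{-2}$. Consequently
$$\mathcal C(p_l\zeta_l)\le(1+C\sigma+o(1))\sigma s_l^3e_l+CK\sigma^{-6}s_lr'^2e_l\le(1+C\sigma+o(1))\sigma s_l^3e_l,\tag{3.10}$$
because $r'/s_l=o(1)$.

Put $w_i=\max_lp_l\zeta_l$. Suppose that $x\in Q_i$ and $T_-\le s\le\min(b(x),T)$, and let $s\in[s_l,s_{l+1}]$. Then
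$$f_i(x)=\beta(x)\ge s-\sigma T_-\ge(1-\sigma)s_l.$$
Thus $x\in S_l$, and $w_i(x,s)\ge s_{l+1}\ge s$.

Finally let $w_T=\max_iw_i$, over all cells. Sum (3.6) over the crowded cells, and (3.9)–(3.10) over the sparse ones. Using (3.7), (3.5) and the bounded overlap of the $B_i$, we obtain (3.4). ∎

### 3.3. Proof of Proposition 3.1

If $k=0$, take $W=\min(s,0)$. Assume that $k\neq0$.

Let $\sigma\in(0,1)$ and $K=1+(1+\sigma^{-1})L^2$. Take $w$ from Lemma 3.3, applied with $\sigma$ in place of $\varepsilon$. Let $\chi(s)$ equal $1$ for $s\le\delta/2$ and $0$ for $s\ge\delta$, and be affine in between. Put
$$w_0=\chi(s)(k_0(x)+a),\qquad\tilde w(x,s)=w(x,s-k_0(x)),\qquad W=\min(s,w_0+\tilde w).$$
Then $W=0$ for $s\ge\delta$, and $|W|\le\delta$.

If $s\le k(x)$, then either $s\le k_0(x)+a$ or $a<s-k_0(x)\le b(x)$. In both cases $w_0+\tilde w\ge s$, so $W=s$.

Where $W=s$, its gradient has length one. The part of this set lying in $\{s>k\}$ is contained in $\{\tilde w>0\}\cup\{k<s\le k_0+a\}$. Also
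$$\int|\nabla\tilde w|^2\le(1+\sigma)\int|\nabla_xw|^2+K\int|\partial_sw|^2 .$$
Therefore
$$\int_{\{s>k\}}|\nabla W|^2\le(1+\sigma)^2\mathcal C(w)+\frac2\sigma\int_{\{|s|<\delta\}}|\nabla w_0|^2+\int_\Sigma|k-k_0|+a|\Sigma| .$$
Lemma 3.2 gives $\int|k-k_0|\le2\eta L\mathcal A(k)$, and
$$\int_{\{|s|<\delta\}}|\nabla w_0|^2\le2\delta L\mathcal A(k)+\frac4\delta\big(\|k\|^2+\eta^2L\mathcal A(k)+a^2|\Sigma|\big).$$
Choose $\sigma$, then $\delta$, then $\eta$ small. Finally choose $a$ so that the terms containing it total at most $\|k\|^2$. ∎

## 4. Stability theorems

From now on we measure graphs along the inner normal. We put $D_h=\Omega_{-h}$, which near $\Sigma$ is the set $\{x-t\nu(x):t>h(x)\}$. We abbreviate $F(D_h)$ by $F(h)$, and similarly for other functionals. The Jacobian of $(x,t)\mapsto x-t\nu(x)$ is $\varrho(x,t)=\det(\mathrm{Id}-tD_\Sigma\nu)$.

Let $u_g$ be the state function of $D_g$. After transport to $\Omega^*$, it depends smoothly on $g$ near $0$ in $C^4(\Sigma)$, with values in $C^{3,\alpha}(\overline{\Omega^*})$. This is the usual consequence of the implicit function theorem and Schauder theory; see [11, Chapter 5]. Hadamard's formula reads
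$$F'(g)\varphi=\int_\Sigma q_g\varphi,\qquad q_g(x)=c_F\,|\nabla u_g|^2\big(x-g(x)\nu(x)\big)\,\varrho(x,g(x)).$$

### 4.1. One-sided Taylor expansions

**Proposition 4.1.** *Let $M,\varepsilon>0$. There are $\eta,C>0$ such that, for all smooth $g$ with $\|g\|_{C^4}\le\eta$ and all $k\in\mathcal K(M,\eta)$,*
$$F(g+k)\le F(g)+\int_\Sigma q_gk+(m\kappa_dM^2+\varepsilon)\mathcal A(k)+C\|k\|^2 .$$

**Proof.** Take $\delta$ and $W$ from Proposition 3.1, applied with a small $\varepsilon'$. Put $\mathcal E=\int_{\{s>k\}}|\nabla W|^2$. Reducing $\eta$, we may assume that $\mathcal E\le1$. Since $\delta<\varepsilon'$, it suffices to prove
$$F(g+k)\le F(g)+\int_\Sigma q_gk+(m+C\delta)\mathcal E+C\|k\|^2,\tag{4.1}$$
with $C$ depending only on $\Omega^*$.

Extend $u_g$ to a function $U$ that is bounded in $C^3(\mathbb R^d)$ uniformly in $g$. For $|s|\le\delta$, use the coordinates
$$(x,s)\mapsto x-(g(x)+s)\nu(x).$$
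Their differential is within $C\delta$ of an isometry. In these coordinates $U=sV$, where $V$ is bounded in $C^1$ and $c_FV^2\le m+C\delta$.

On $D'=D_{g+k}$, put $Z=VW$ in the strip and $Z=0$ elsewhere. The function $z=U-Z$ is Lipschitz and vanishes on $\partial D'$, so $z\in H^1_0(D')$. Since $W=0$ at $s=\delta$, we have $\int_{\{s>k\}}W^2\le4\delta^2\mathcal E$. Hence
$$c_F\int_{D'}|\nabla Z|^2\le(m+C\delta)\mathcal E,\qquad\int_{D'}Z^2\le C\delta^2\mathcal E .\tag{4.2}$$
Integration by parts, and integration along the normals, give respectively
$$\int_{D'}|\nabla z|^2=\int_{D'}|\nabla Z|^2-\int_{D'}|\nabla U|^2-2\int_{D'}z\,\Delta U,$$
$$c_F\int_{D_g}|\nabla U|^2-c_F\int_{D'}|\nabla U|^2=\int_\Sigma q_gk+O(\|k\|^2).$$

*The case $F=E$.* Testing with $z$, we get
$$E(D')\le\frac12\int_{D'}|\nabla Z|^2-\frac12\int_{D'}|\nabla U|^2-\int_{D'}z(\Delta U+1).$$
The function $\Delta U+1$ vanishes in $D_g$ and is $O(|s|)$ outside it. As $z$ is bounded, the last integral is $O(\|k\|^2)$. Since $E(D_g)=-\frac12\int_{D_g}|\nabla U|^2$, we obtain (4.1).

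*The case $F=\lambda_1$.* Put $\lambda=\lambda_1(D_g)$. Then
$$\int_{D'}(|\nabla z|^2-\lambda z^2)=\int_{D'}(|\nabla Z|^2-\lambda Z^2)-\int_{D'}(|\nabla U|^2-\lambda U^2)-2\int_{D'}z(\Delta U+\lambda U).$$
We have $\int_{D_g}|\nabla U|^2=\lambda$ and $\int_{D'}U^2=1+O(\|k\|^2)$. As before, the right side is therefore at most
$$Y=\int_\Sigma q_gk+(m+C\delta)\mathcal E+C\|k\|^2.$$
By (4.2), $\int_{D'}z^2=1+O(\|k\|^2+\delta\mathcal E^{1/2})$. Since $|Y|\le C(\|k\|+\mathcal E)$,
$$\lambda_1(D')-\lambda\le\frac{Y}{\int_{D'} z^2}\le Y+C\|k\|^2+C\delta\mathcal E .$$
This is (4.1). ∎

**Lemma 4.2.** *Let $\varepsilon\in(0,1)$. There are $\eta,C>0$ such that, for all smooth $g$ with $\|g\|_{C^4}\le\eta$ and all continuous $k$ with $\|k\|_\infty\le\eta$,*
$$P(g+k)\ge P(g)+P'(g)k+(1-\varepsilon)\mathcal A(k)-C\|k\|^2 .$$

**Proof.** We may assume that $k\in BV$. Put
$$\pi(x,t,\xi)=\varrho(x,t)\sqrt{1+|(\mathrm{Id}-tD_\Sigma\nu)^{-1}\xi|^2}.$$
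By the area formula for $BV$ graphs (see [10, Chapter 14]), $P(g+k)$ equals $\int_\Sigma\pi(x,g+k,\nabla g+\nabla k)$ plus a singular part. The singular part is at least $(1-C\eta)|D^sk|(\Sigma)$.

For $|t|,|\xi_0|\le2\eta$ and all $\xi$,
$$\big|\pi(x,t,\xi_0+\xi)-\pi(x,t,\xi_0)-\pi_\xi(x,t,\xi_0)\cdot\xi-\Psi(|\xi|)\big|\le C\eta\min(|\xi|,|\xi|^2).$$
For $|\xi|\le1$ this follows by comparing second derivatives, and for $|\xi|\ge1$ it is direct. Take $t=g+k$, $\xi_0=\nabla g$ and $\xi=\nabla k$, and expand in $t$ around $g$. This gives
$$\pi(x,g+k,\nabla g+\nabla k)\ge\pi+\pi_tk+\pi_\xi\cdot\nabla k+(1-C\eta)\Psi(|\nabla k|)-Ck^2-C|k||\nabla k|,$$
where $\pi,\pi_t,\pi_\xi$ on the right are evaluated at $(x,g,\nabla g)$.

Distinguishing $|\nabla k|\le1$ from $|\nabla k|>1$, we have for small $\eta$
$$C|k||\nabla k|\le\tfrac\varepsilon2\Psi(|\nabla k|)+C_\varepsilon k^2.$$
It remains to integrate, using $P'(g)k=\int\pi_tk+\int\pi_\xi\cdot Dk$ and $|\pi_\xi|\le C\eta$. ∎

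### 4.2. Proof of Theorem 1.1 (i)

Let $\mathcal L=J-p_0\mathrm{Vol}$, with $p_0=0$ in case (a). For admissible $D_h$ we have $\mathcal L(h)-\mathcal L(0)=J(h)-J(0)$. We may assume that $h\in BV$.

**Step 1: two inequalities.** Write $\mathcal L'(g)\varphi=\int_\Sigma G_g\varphi$. The map $g\mapsto G_g$ is smooth from a neighborhood of $0$ in $C^4$ to $C^0$, and $G_0=0$.

By the formulas for second shape derivatives [6, Lemma 2.7], its differential at $0$ is $-\Delta_\Sigma+\mathcal R$. Here $\mathcal R$ is built from multiplications by smooth functions and a Dirichlet-to-Neumann operator. In particular $\mathcal R:H^1(\Sigma)\to L^2(\Sigma)$ is bounded.

Put $\Gamma\varphi=0$ in case (a), and $\Gamma\varphi=(\int\varphi,\int\varphi\,x)$ in case (b). The Hessian $Q(\varphi)=\ell_2[\mathcal L](\varphi,\varphi)$ is the sum of $\int|\nabla\varphi|^2$ and a form that is continuous on $H^{1/2}$. For such a form, positivity on the closed subspace $\ker\Gamma$ implies coercivity there [6, Lemma 3.3]. Since $\Gamma$ has finite rank, there is $c_0>0$ such that
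$$Q(\varphi)\ge8c_0\|\varphi\|_{H^1}^2-C|\Gamma\varphi|^2\qquad\text{for all }\varphi\in H^1(\Sigma).\tag{4.3}$$

The number $c_1=\frac13(1-|\gamma|m\kappa_dM^2)$ is positive, because $M<M_*$. The volume and $\int\psi$ agree with their first order expansions at $g$ up to $O(\|k\|^2)$. Proposition 4.1 and Lemma 4.2 thus give $\eta_1\in(0,\eta_0)$ such that
$$\mathcal L(g+k)\ge\mathcal L(g)+\int_\Sigma G_gk+2c_1\mathcal A(k)-C\|k\|^2\tag{4.4}$$
whenever $g$ is smooth, $\|g\|_{C^4}\le\eta_1$ and $k\in\mathcal K(M,\eta_1)$.

**Step 2: decomposition of $h$.** In case (a), put $g_\tau=0$.

In case (b), define $g_\tau$ by $D_{g_\tau}=\Omega^*+\tau$, so that $g_\tau=-\tau\cdot\nu+O(|\tau|^2)$. The map $\tau\mapsto\int_\Sigma g_\tau\,x$ has differential $-|\Omega^*|\mathrm{Id}$ at $0$. We can therefore choose $\tau$ with $|\tau|\le C\|h\|_\infty$ and $\int_\Sigma(h-g_\tau)x=0$. The volume constraint reads $\int_\Sigma\int_{g_\tau}^h\varrho\,dt\,dx=0$.

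In both cases, $f=h-g_\tau$ satisfies $|\Gamma f|\le C\eta\|f\|$. Moreover $\mathcal L(g_\tau)=\mathcal L(0)$ and $G_{g_\tau}=0$, by translation invariance in case (b).

Let $\Pi_N$ be the $L^2$ projection onto the first $N$ eigenfunctions of $-\Delta_\Sigma$, and let $\Lambda_{N+1}$ be the next eigenvalue. Put
$$\varphi=\Pi_Nf,\qquad k=f-\varphi,\qquad g=g_\tau+\varphi,$$
so that $h=g+k$. Below, $o(1)$ refers to $\eta\to0$ with $N$ fixed, and the constants $C$ do not depend on $N$. We have $\|\varphi\|_{C^4}+\|g\|_{C^4}+\|k\|_\infty=o(1)$, and
$$\mathcal A(f)+\|f\|^2\le2\mathcal A(k)+\|k\|^2+\|\varphi\|_{H^1}^2.\tag{4.5}$$

**Step 3: the case $\mathcal A(k)>\eta_1$.** Since $D_\eta\subset D_h\subset D_{-\eta}$, monotonicity gives $F(h)=F(0)+o(1)$. Lemma 4.2 then gives
$$J(h)-J(0)\ge\tfrac12\mathcal A(k)-o(1)\ge\tfrac14\mathcal A(k).$$
For small $\eta$ the right side of (4.5) is at most $3\mathcal A(k)$, which settles this case.

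**Step 4: the case $\mathcal A(k)\le\eta_1$.** For small $\eta$ we have $|\nabla g|\le1$, so $k\in\mathcal K(M,\eta_1)$ and (4.4) applies.

The pair $(\tau,\varphi)$ ranges over a finite-dimensional space, and $G_{g_\tau}=0$. Hence, uniformly on $\Sigma$ and for $t\in[0,1]$,
$$G_{g_\tau+t\varphi}=t(-\Delta_\Sigma\varphi+\mathcal R\varphi)+o(1)\|\varphi\|_{H^1}.$$
Integrating in $t$, and using that $\Delta_\Sigma\varphi$ is orthogonal to $k$, we find
$$\mathcal L(g)-\mathcal L(0)=\tfrac12Q(\varphi)+o(1)\|\varphi\|_{H^1}^2,\qquad\Big|\int_\Sigma G_gk\Big|\le(C+o(1))\|\varphi\|_{H^1}\|k\| .$$
Also $|\Gamma\varphi|\le C\|k\|+o(1)\|\varphi\|$. Together with (4.3), (4.4) and Young's inequality, this yields for small $\eta$
$$J(h)-J(0)\ge c_0\|\varphi\|_{H^1}^2+2c_1\mathcal A(k)-C_2\|k\|^2,$$
where $C_2$ does not depend on $N$.

Take $k_0$ from Lemma 3.2. Since $\Pi_Nk=0$,
$$\|k\|\le\|k_0-\Pi_Nk_0\|+\|k-k_0\|\le\big(\Lambda_{N+1}^{-1/2}+2\|k\|_\infty\big)\big(L\mathcal A(k)\big)^{1/2}.$$
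Choose $N$ large and then $\eta$ small, so that $(C_2+c_1)\|k\|^2\le c_1\mathcal A(k)$. Then
$$J(h)-J(0)\ge c_0\|\varphi\|_{H^1}^2+c_1\big(\mathcal A(k)+\|k\|^2\big),$$
and (4.5) concludes the proof. ∎

### 4.3. Proof of Theorems 1.2 (i) and 1.3 (i)

If $s-n/p\ge1/2$, then $W^{s,p}(\Sigma)$ embeds continuously in $C^{0,1/2}(\Sigma)$. So Theorem 1.1 (i) applies to every admissible $\Omega_h$ with $h$ small in $W^{s,p}$.

If $p>d$, a field that is small in $W^{2,p}(\mathbb R^d)$ is small in $C^1$. By the inverse function theorem, $(\mathrm{Id}+\theta)(\Omega^*)=\Omega_h$ with $h$ small in $C^1(\Sigma)$. Theorem 1.1 (i) applies again. ∎

## 5. Counterexamples

### 5.1. The effect of one needle

Choose $x_0\in\Sigma$ with $c_F|\nabla u(x_0)|^2=m$. We identify functions on $\Sigma$ supported near $x_0$ with functions of the normal coordinates $y\in\mathbb R^n$. The comparison of an eigenvalue shift with a capacity, used below, is classical; see [3, 5].

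**Lemma 5.1.** *Let $r_j\to0$, and let $f_j\ge0$ be smooth, nonzero and supported in $B_{r_j/2}$. Assume that $H_j=\max f_j=o(r_j)$, that $\int|\nabla f_j|\to0$, and that*
$$\liminf_{j\to\infty}\frac{|\gamma|\,m\,I(f_j;B_{r_j})}{\int|\nabla f_j|}>1.\tag{5.1}$$
*Then there are constants $a_j\to0$ such that, for large $j$,*
$$|D_{f_j-a_j}|=|\Omega^*|\qquad\text{and}\qquad J(D_{f_j-a_j})<J(\Omega^*).$$

**Proof.** **Step 1: reduction to a Dirichlet integral.** Let $u_j$ be the state function of the smooth domain $D_{f_j}\subset\Omega^*$, extended by zero. It is Lipschitz. Put $z_j=\alpha_ju-u_j$, where $\alpha_j=1$ for $E$ and $\alpha_j=\int uu_j$ for $\lambda_1$. Let $S_j=\{x-t\nu(x):0<t<H_j\}$. We claim that $\alpha_j\to1$ and
$$F(f_j)-F(0)\ge(1-o(1))\,c_F\int_{S_j}|\nabla z_j|^2 .\tag{5.2}$$
For $E$, the left side equals $\frac12\int_{\Omega^*}|\nabla z_j|^2$.

For $\lambda_1$, put $\lambda=\lambda_1(\Omega^*)$. The left side equals $\int_{\Omega^*}(|\nabla z_j|^2-\lambda z_j^2)$, and it tends to $0$ by monotonicity. Since $z_j\perp u$, this form is comparable to $\|z_j\|^2_{H^1}$. In particular $\alpha_j\to1$.

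Let $\hat z_j$ be the multiple of $z_j$ on which the form equals $1$. Along a subsequence, $\hat z_j\rightharpoonup z$ in $H^1_0(\Omega^*)$. Since $|S_j|\to0$,
$$\liminf\int_{\Omega^*\setminus S_j}|\nabla\hat z_j|^2\ge\int|\nabla z|^2\ge\lambda\int z^2=\lim\lambda\int\hat z_j^2 .$$
Thus $\limsup\int_{S_j}|\nabla\hat z_j|^2\le1$, which proves (5.2).

**Step 2: slicing.** Let $\chi_j(y)$ be a cutoff with compact support in $B_{r_j}$, equal to $1$ on $B_{r_j/2}$, with $|\nabla\chi_j|\le4/r_j$. Since $z_j=0$ on $\Sigma$, we have $\int_{S_j}z_j^2\le CH_j^2\int_{S_j}|\nabla z_j|^2$. As $H_j=o(r_j)$, it follows that
$$\int_0^{H_j}\!\!\int|\nabla_y(\chi_jz_j)|^2\,dy\,dt\le(1+o(1))\int_{S_j}|\nabla z_j|^2 .$$
At depth $t$, on the set $\{f_j\ge t\}$, we have $\chi_jz_j=\alpha_ju\ge(1-o(1))|\nabla u(x_0)|\,t$. The definition of capacity and (5.2) now give
$$F(f_j)-F(0)\ge(m-o(1))\,I(f_j;B_{r_j}).$$

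**Step 3: the other terms.** The Poincaré inequality gives $\int f_j=o(\int|\nabla f_j|)$. Hence, by the area formula,
$$P(f_j)-P(0)\le(1+o(1))\int|\nabla f_j|.$$
The volume and $\int\psi$ change by $O(\int f_j)$. So the volume is restored by a constant $a_j=O(\int f_j)$.

The set $D_{f_j-a_j}$ is the image of $D_{f_j}$ under $\mathrm{Id}+a_jX$. Here $X\in C_c^\infty$ is a fixed extension of $\nu$ that is constant along the normals near $\Sigma$. By a change of variables, this map alters $J$ by $O(a_j)$. Altogether,
$$J(f_j-a_j)-J(0)\le(1+o(1))\int|\nabla f_j|-|\gamma|(m-o(1))I(f_j;B_{r_j}).$$
By (5.1), this is negative for large $j$. ∎

We record a special case. Let $\chi\ge0$ be a fixed smooth function with compact support, equal to $1$ near $0$. Let $f=H\chi(\cdot/\rho)$ with $\rho\le H\to0$, and let $r=\sqrt H$. The capacities of balls give, for every $n\ge2$,
$$I(f;B_r)\ge\frac{cH^3\rho^{n-2}}{\log(1/\rho)},\qquad\int|\nabla f|=CH\rho^{n-1}.$$
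So Lemma 5.1 applies whenever
$$\frac{H^2}{\rho\log(1/\rho)}\to\infty.\tag{5.3}$$

### 5.2. Normal graphs

**Proof of Theorem 1.1 (ii).** By Lemma 2.1, there are $M'<M$ and a smooth compactly supported $b\ge0$ with $[b]\le1$ such that
$$|\gamma|\,m\,M'^2I(b)>\int|\nabla b|.$$
Take $\rho_j\to0$, $f_j=M'\rho_j^{1/2}b(\cdot/\rho_j)$ and $r_j=\rho_j^{1/4}$. Scaling gives
$$\frac{I(f_j;B_{r_j})}{\int|\nabla f_j|}\ge\frac{I(f_j)}{\int|\nabla f_j|}=M'^2\frac{I(b)}{\int|\nabla b|},$$
so (5.1) holds. On $\Sigma$ we have $[f_j]\le M'+o(1)\le M$. The functions $h_j=a_j-f_j$ given by Lemma 5.1 have the required properties. ∎

**Proof of Theorem 1.2 (ii).** Choose $\alpha$ with $\max(0,s-n/p)<\alpha<1/2$, and let $f=\rho^\alpha\chi(\cdot/\rho)$. As $\rho\to0$, condition (5.3) holds, while
$$\|f\|_{W^{s,p}}\le C\rho^{\alpha-s+n/p}\to0 .$$
Lemma 5.1 concludes the proof. ∎

**Remark 5.2.** Suppose that $s-n/p<1$, and take the same $f$ with $\max(0,s-n/p)<\alpha<1$. Then $f\to0$ in $W^{s,p}$, and
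$$P(f)-P(0)-P'(0)f=O(H\rho^{n-1}).$$
Both $P''(0)(f,f)$ and $\|f\|_{H^1}^2$ have the larger order $H^2\rho^{n-2}$. So the perimeter fails condition $(\mathrm{IT}_{H^1,W^{s,p}})$ of [6]. In the range $\frac12\le s-n/p<1$, local minimality holds although this Taylor expansion does not.

**Proof of Corollary 1.4.** For the unit ball, $m=1/(2d^2)$ if $F=E$, and $m=2\lambda_1(B)/P(B)$ if $F=\lambda_1$. The claimed value therefore has the form $R=\max\{R_0,\,m\kappa_dM^2\}$.

By [6, Proposition 5.5 (i)–(ii)], which relies on [14] for $\lambda_1$, the ball satisfies (S)(b) if $|\gamma|<1/R_0$. If $|\gamma|>1/R_0$, the constrained Hessian has a smooth negative direction.

If $|\gamma|<1/R$, Theorem 1.1 (i) gives $R_F(M)\le1/|\gamma|$.

If $|\gamma|>1/R$, either Theorem 1.1 (ii) or the negative direction gives competitors in the prescribed class, for every $\eta$, that lower $P+\gamma F$. They are not balls, so their perimeter exceeds $P(B)$. Hence $R_F(M)\ge1/|\gamma|$. Letting $|\gamma|\to1/R$ from both sides proves the corollary. ∎

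### 5.3. Diffeomorphisms

**Proof of Theorem 1.3 (ii).** We create a shallow dent and then squeeze it tangentially into a needle. All our fields are supported in a fixed ball, so it suffices to treat $p=d$.

Use the chart $\Xi(y,t)=x(y)-t\nu(x(y))$, where $x(y)$ is the point of $\Sigma$ with normal coordinates $y$. Its differential at $0$ is an isometry. Write $Y=(y,t)$.

Let $\chi\in C_c^\infty(B_1;[0,1])$ equal $1$ near the origin of $\mathbb R^d$. Let $\zeta$ be smooth and nonincreasing on $\mathbb R$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $K$ large and $\lambda$ small, put
$$\Phi_1(Y)=\Big(y,\ t+\frac\lambda K\chi(Y/\lambda)\Big),$$
$$\Phi_2(Y)=\Big(\Big[1-(1-\lambda^2)\,\zeta\Big(\frac1K\log\frac{|Y|}\lambda\Big)\Big]y,\ t\Big).$$

For large $K$, the map $\Phi_1$ is a diffeomorphism equal to the identity outside $B_\lambda$. The map $\Phi_2$ is also a diffeomorphism: it preserves $t$, and it multiplies $y$ by a positive nondecreasing function of $|y|$. It equals $(\lambda^2y,t)$ on $B_\lambda$, and it is the identity outside $B_{e^K\lambda}$.

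Consequently $\Phi=\Phi_2\circ\Phi_1$ maps $\{t>0\}$ onto $\{t>f(y)\}$, where
$$f(y)=\frac\lambda K\,\chi\Big(\frac{y}{\lambda^3},0\Big).$$
This is a needle with $H=\lambda/K$ and $\rho=\lambda^3$. For fixed $K$, it satisfies (5.3) as $\lambda\to0$.

We now estimate $\vartheta=\Phi-\mathrm{Id}$. Since $\Phi_1$ preserves $B_\lambda$, we have $\vartheta=(\Phi_1-\mathrm{Id})+(\Phi_2-\mathrm{Id})$. In operator norm, $|D\vartheta|\le1+C/K$. Moreover
$$|D^2\vartheta|\le\frac{C}{K\max(|Y|,\lambda)}\,\mathbf 1_{\{|Y|\le e^K\lambda\}},\qquad\text{so}\qquad\int|D^2\vartheta|^d\le CK^{1-d}.$$

Let $\theta_0=\Xi\circ\Phi\circ\Xi^{-1}-\mathrm{Id}$, extended by zero. Then $(\mathrm{Id}+\theta_0)(\Omega^*)=D_f$. The support of $\theta_0$ shrinks to $x_0$ as $\lambda\to0$, so the chain rule gives
$$\operatorname{Lip}\theta_0\le1+\frac CK+o(1),\qquad\|\theta_0\|_{W^{2,d}}\le CK^{1/d-1}+o(1).$$

Finally, take $a$ and $X$ from Lemma 5.1 and its proof, and define $\theta$ by
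$$\mathrm{Id}+\theta=(\mathrm{Id}+aX)\circ(\mathrm{Id}+\theta_0).$$
This changes both estimates by $o(1)$. The image of $\Omega^*$ is $D_{f-a}$, which has the same volume as $\Omega^*$ and a smaller value of $J$. It remains to choose $K$ large and then $\lambda$ small. ∎
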